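# How Many State Variables Need a Memory in Rust's Dynamic Programs?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bray (2022) argued that Rust's (1997) randomized algorithm escapes the curse of dimensionality only if all but $O(\log d)$ of the $d$ state variables can be treated as *i.i.d.* uniform shocks. His formal criterion tests the variables one at a time. I determine what happens when they are replaced together, with the coordinates and the utility function held fixed. Every Rust solvable sequence of programs with polynomially bounded utilities can be accurately recast with $O(\sqrt{d\log d})$ history-dependent variables, and an example satisfying all of Bray's assumptions needs this many. The example needs $\Omega(d)$ of them if the new transition density must be polynomially bounded. In another example, only $O(d/\log d)$ variables can be made *i.i.d.* uniform. For density bounds of at least $(4d)^4$, I also find the worst-case cost of switching off the $k$ least important variables, up to a factor that depends only on the number of actions. This cost has a phase transition where the discount factor times the number of actions equals one.

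*Keywords*: Markov decision process; curse of dimensionality; exogenous state variables; concentration of measure; reverse hypercontractivity.

## 1 Introduction

Rust (1997) showed that some high-dimensional dynamic programs can be solved in polynomial time by iterating the Bellman equation on a random sample of states. Bray (2022) asked what such programs look like. He observed that a polynomially bounded transition density lies within relative entropy $O(\log d)$ of the uniform density, and that the $d$ state variables must share this budget. He concluded that a Rust solvable problem can be recast so that about $\log d$ variables depend on the past and the rest are uniform noise. This conclusion has entered the survey literature (Rawat, 2026).

Bray's formal criterion, however, concerns the effect of replacing a single variable while the others are left alone. Variables that are negligible individually can be essential collectively, as voters are in an election. Other work on removing exogenous variables, such as Dietterich et al. (2018), starts from a program that already has them. I am not aware of an earlier bound on how many variables of a Rust solvable program can be made exogenous together.

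The table gives the answer for programs with bounded utilities and polynomially bounded densities, at a small fixed tolerance for the value function. Each lower bound comes from an example that satisfies all of Bray's assumptions.

| Criterion | Variables that must be kept, in the worst case |
|---|---|
| Each variable is tested alone | $\Theta(\log d)$ |
| The others are jointly exogenous, with any law | $\Theta(\sqrt{d\log d})$ |
| The same, with a polynomially bounded new density | $\Omega(d)$, though any fixed fraction suffices |
| The others are jointly *i.i.d.* uniform | $d-\Theta(d/\log d)$ |

Thus a vanishing fraction of history-dependent variables is always attainable, but at a rate far above $\log d$, and sometimes only by leaving the class of densities that Rust studied. If the shocks must be uniform, the vanishing fraction is the fraction that can be *removed*.

I also determine how the first row depends on the scale of utility. Bray's bound is cubic in the ratio of the utility bound to the tolerance. With $A$ actions, discount factor $\beta$, and a density bound of at least $(4d)^4$, the correct exponent is $\max\{1,\log A/\log(1/\beta)\}$. For two actions and $\beta=0.95$, this is about $13.5$.

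## 2 Setup

I use Bray's model, and the numbering of his December 2021 manuscript. A few conventions will be helpful:

- $\lambda$ is Lebesgue measure on a unit cube of any dimension. All sets and functions are Borel.
- $\|\cdot\|$ is the supremum norm and $\|\cdot\|_1$ is the $L^1(\lambda)$ norm.
- $t_J$ is the subvector of $t$ indexed by $J\subset\{1,\dots,d\}$.
- The discount factor $\beta\in(0,1)$ and the number of actions $A$ do not vary with $d$, and $H\equiv1/(1-\beta)$.
- I drop the subscript $d$ when it is clear.

The $d$th program has state space $[0,1]^d$, utilities $u_a(s)$, and transition densities $p_a(t|s)$. Its value function and choice-specific values solve

$$V(s)=\max_a Q_a(s),\qquad Q_a(s)=u_a(s)+\beta\int V(t)p_a(t|s)\,dt.$$

Bray works with the following conditions.

**Assumption 1.** *$p_a(t|s)\le M_d$, with $M_d$ polynomially bounded.*

**Assumption 2.** *$p_a(t|s)>0$.*

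**Assumption 3.** *$|u_a(s)|\le K_d$, with $K_d$ polynomially bounded.*

**Assumption 4.** *$A$ is finite.*

**Assumption 5.** *$|p_a(t|s)-p_a(t|s')|\le\ell_d(t)\|s-s'\|_2$ for some function $\ell_d$.*

**Assumption 6.** *$\int\ell_d(t)^2dt$ is polynomially bounded.*

**Assumption 7.** *$\sup_{a,t}p_a(t|0)$ is polynomially bounded.*

Assumption 4 is maintained throughout. Rust's algorithm draws independent uniform states $t^1,\dots,t^b$ and solves

$$\hat V^b(s)=\max_a\Big\{u_a(s)+\beta\,\frac{\sum_j\hat V^b(t^j)p_a(t^j|s)}{\sum_jp_a(t^j|s)}\Big\}.$$

**Definition 1.** *A sequence of programs is* Rust solvable *if for every $\epsilon>0$ some polynomially bounded sample sizes $b_d$ give $\mathrm E\|\hat V^{b_d}_d-V_d\|_1\le\epsilon$ for all $d$.*

This is Bray's weak solvability. His strong solvability uses the supremum norm, and his Proposition 1 shows that it follows from Assumptions 2–7. The sequences that I construct for the lower bounds are therefore solvable in both senses.

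## 3 Recasting a Dynamic Program

**Definition 2.** *A* recasting *of a program replaces $p$ with an arbitrary transition density $q$ and changes nothing else. Its values are $V^q$ and $Q^q_a$. It has* at most $r$ history-dependent variables *if there is a set $J$ of at least $d-r$ indices such that $t_J$ has the same law under $q_a(\cdot|s)$ for all $s$ and $a$.*

The vector $t_J$ is then *i.i.d.* over time and independent of past states and actions. Its law may be anything, and the remaining variables may be redesigned freely to compensate.

It is essential to hold the utilities fixed, as the construction in Bray's Proposition 3 does. Otherwise the program with utility $V-\beta\int V d\lambda$ and uniform transitions would reproduce $V$ with no memory at all. Bray's Definition 5 does not exclude that program, and it scores an approximating program by its Rust value function, whereas I use its true value function. My lower bounds therefore limit the interpretation of his Proposition 3 without contradicting its formal statement.

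Let $\kappa(q)\equiv\sup_{s,a}\int q_a(t|s)\log q_a(t|s)\,dt$.

**Proposition 1.** *Let $M_d\ge1$ be polynomially bounded and tend to infinity. There is a sequence of programs satisfying Assumptions 1–7, with $p\le M_d$ and $|u|\le1$, for which every recasting with at most $r$ history-dependent variables satisfies*

$$\|V^q-V\|_1\ \ge\ \beta H\left(1-\frac{\min\big\{r,\ \sqrt{2r(\kappa(q)+\log2)}\big\}}{\sqrt{2d\log M_d}}-o(1)\right).$$

*The $o(1)$ term is uniform in $q$ and $r$.*

The example is an electorate in which last period's majority wins again, by a margin of about $\sqrt{2d\log M_d}$. Ignoring the future altogether causes an error of at most $\beta H$. So a recasting with $o(\sqrt{d\log M_d})$ history-dependent variables is asymptotically no more accurate than a myopic calculation.

More precisely, fix a tolerance $\epsilon<\beta H$ and put $\theta\equiv1-\epsilon/(\beta H)$. Meeting the tolerance requires

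$$r\ge(\theta-o(1))\sqrt{2d\log M_d}\qquad\text{and}\qquad r\,(\kappa(q)+\log2)\ge(\theta^2-o(1))\,d\log M_d. \tag{1}$$

Take $M_d=d^c$ with $c>0$. Jensen's inequality gives $\kappa(q)\le\sup_{s,a}\log\int q_a(t|s)^2dt$. This is $O(\log d)$ if $q$ satisfies Assumption 1. It is also $O(\log d)$ if $q$ satisfies Assumptions 5–7, since then $q_a(t|s)\le q_a(t|0)+\sqrt d\,\ell_d(t)$. In either case (1) forces $r=\Omega(d)$.

The next proposition matches both inequalities in (1). It preserves every choice-specific value at every state.

**Proposition 2.** *Suppose $|u|\le K$ and $0<p\le M$. Let $0<\epsilon\le K$ and $\Lambda\equiv\log(4KH^2M/\epsilon)$.*

*(i) There is a positive recasting with at most $\sqrt{2d\Lambda}$ history-dependent variables and $\max_a\|Q^q_a-Q_a\|\le\epsilon$.*

*(ii) If $6\sqrt{d\Lambda}\le r\le d$, there is an equally accurate positive recasting with at most $r$ history-dependent variables and $q\le\exp(6d\Lambda/r)$.*

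For fixed $K$ and $\epsilon$, we have $\Lambda\sim\log M$ as $M\to\infty$. Hence the count $\sqrt{2d\log M}$ is sharp, including its constant as $\epsilon\to0$. Part (ii) and (1) give the price of using $r$ history-dependent variables: in the worst case, the logarithm of the density bound is multiplied by a factor of order $d/r$.

For value functions in the $L^1$ norm, Rust solvability can replace the density bound.

**Proposition 3.** *Consider a Rust solvable sequence satisfying Assumptions 2–4, and fix $\epsilon>0$. There is a constant $C$ such that, for each $\delta\in(0,1]$ and all large $d$, positive recastings of both of the following kinds achieve $\|V^q-V\|_1\le\epsilon$:*

*(i) one with at most $C\sqrt{d\log d}$ history-dependent variables;*

*(ii) one with at most $\delta d$ history-dependent variables and $q\le d^{C/\delta}$.*

Proposition 1 shows that $\sqrt{d\log d}$ cannot be lowered in (i), and that the exponent in (ii) must be of order $1/\delta$.

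The exogenous variables in these results cannot be required to be uniform. To see this, let $\xi=(\log d)/d$, and let $\omega$ equal zero below $\xi$, equal one above $2\xi$, and be linear in between. Set $u_a(s)=\min_i\omega(s_i)$. Draw the next state uniformly from $[2\xi,1]^d$ with probability $1-1/d$, and uniformly from $[0,1]^d$ otherwise. The density is at most $d^{2+o(1)}$, Assumptions 1–7 hold, and $V-u\ge\beta H(1-1/d)$. A recasting with $k$ *i.i.d.* uniform variables has $V^q-u\le\beta H(1-\xi)^k$. Any fixed tolerance below $\beta H$ therefore forces $k=O(d/\log d)$.

## 4 Switching Off State Variables

Bray studies a particular recasting. Factor the density into its conditional marginals, $p_a(t|s)=\prod_ip^i_a(t_i|s,t_{<i})$.

**Definition 3.** *To* switch off *the variables in $J$ is to replace $p_a$ with $p_a^{-J}\equiv\prod_{i\notin J}p^i_a$. The resulting value function is $V^{-J}$.*

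This makes the variables in $J$ *i.i.d.* uniform. Bray calls a sequence *nearly memoryless* if, for each $\epsilon>0$, only $O(\log d)$ indices $i$ have $\|V^{-\{i\}}-V\|_1\ge\epsilon$.

The cost of switching variables off is governed by the function

$$\Phi(x)\equiv\sum_{h\ge1}\beta^h\min\{1,\,xN_h\},\qquad N_h\equiv1+A+\dots+A^{h-1}.$$

**Proposition 4.** *Suppose $|u|\le K$ and $0<p\le M$, with $M\ge3$. If $J_1,\dots,J_n$ are disjoint sets, each consisting of consecutive indices, then at every state*

$$\frac1n\sum_{j=1}^n|V^{-J_j}(s)-V(s)|\le16AK\,\Phi\Big(\frac{\log M}n\Big).$$

**Proposition 5.** *Let $d\ge2$, $K>0$, and $M\ge(4d)^4$. There is a program with $|u|\le K$ and $0<p\le M$ such that every $J\subset\{1,\dots,d\}$ satisfies*

$$\|V^{-J}-V\|_1\ge\frac K{256}\,\Phi\Big(\frac{|J|\log M}d\Big).$$

*These programs satisfy Assumptions 1–7 when $K$ and $M$ are polynomially bounded.*

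Apply Proposition 4 to $\lfloor d/k\rfloor$ blocks of size $k$, and use $\Phi(2x)\le2\Phi(x)$. For $d\ge2$, $M\ge(4d)^4$, and $1\le k\le d$, the two propositions give

$$\frac K{256}\,\Phi\Big(\frac{k\log M}d\Big)\ \le\ \sup_{|u|\le K,\ 0<p\le M}\ \min_{|J|=k}\|V^{-J}-V\|_1\ \le\ 32AK\,\Phi\Big(\frac{k\log M}d\Big).$$

The gap between the two sides does not depend on $\beta$, $d$, $k$, $K$, or $M$. For fixed $\beta$ and $A$, splitting the series where $xN_h$ reaches one shows that, as $x\to0$,

$$\Phi(x)\asymp\begin{cases}x&\text{if }\beta A<1,\\ x\log(1/x)&\text{if }\beta A=1,\\ x^{\alpha}&\text{if }\beta A>1,\end{cases}\qquad\text{where }\alpha\equiv\frac{\log(1/\beta)}{\log A}. \tag{2}$$

The reason for the phase transition is that the decision maker reoptimizes. In $h$ periods she can reach any of $A^h$ situations, and she can pick one in which a switched-off variable matters. When $\beta A>1$, her options multiply faster than they are discounted.

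**Corollary 1.** *Fix $\beta$ and $A$, and consider all programs with $|u|\le K$ and $0<p\le M$, where $d\ge2$ and $M\ge(4d)^4$.*

*(i) Fix $K=1$ and $0<\epsilon<\beta H/256$, and let $M$ be polynomially bounded. The largest number of variables that can always be switched off together with $L^1$ error at most $\epsilon$ is $\Theta(d/\log d)$.*

*(ii) Suppose $K/\epsilon$ exceeds a constant depending only on $\beta$ and $A$. The largest possible number of indices with $\|V^{-\{i\}}-V\|_1\ge\epsilon$ has order $\min\{d,\ G(K/\epsilon)\log M\}$, where $G(y)$ equals $y$, $y\log y$, and $y^{1/\alpha}$ in the three cases of (2).*

Part (ii) confirms Bray's Lemma 2, that Assumptions 1–4 imply near memorylessness, when $K_d$ is bounded. It also shows that the lemma fails for the polynomially growing $K_d$ that Assumption 3 allows. With two actions and $\beta=0.95$, utilities of size $d^{0.075}$ are enough for all $d$ variables to matter individually.

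Bray's proof yields a count of order $(K/\epsilon)^3\log d$. Part (ii) improves this when $\beta^3A<1$ and rules it out when $\beta^3A>1$. The discrepancy arises in the last step of his proof, which applies a contraction estimate in $L^1$. The Bellman operator contracts in the supremum norm, but it need not contract in $L^1$.

## Proofs

*Proposition 1 Proof.* It suffices to define the programs for large $d$. Write $[x]\equiv\max\{-1,\min\{1,x\}\}$, and set

$$Z_I(s)\equiv\sum_{i\in I}[d^2(2s_i-1)],\qquad Z\equiv Z_{\{1,\dots,d\}}.$$

Under $\lambda$, all the summands equal $\pm1$ with probability at least $1-1/d$. Given this event, they are independent fair signs. A sum of $d$ fair signs exceeds $x\sqrt d$ with probability $\exp(-(1+o(1))x^2/2)$ when $x\to\infty$ and $x=o(d^{1/6})$ (Feller, 1968, Section VII.6). We can therefore choose $z=(1-o(1))\sqrt{2d\log M}$ so that

$$T\equiv\{Z\ge z\}\qquad\text{and}\qquad B\equiv\{Z\le-z\}$$

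have common measure at least $1/M$. These sets are versions of the opposite Hamming balls that are extremal in Harper's (1966) isoperimetric theorem.

Let $w\equiv[Z]$, and for every action define

$$u(s)\equiv[Z(s)/z],\qquad p(t|s)\equiv\frac1d+\Big(1-\frac1d\Big)\frac{(1+w(s))\mathbb 1_T(t)+(1-w(s))\mathbb 1_B(t)}{2\lambda(T)}.$$

Then $0<p\le M$. The functions $u$ and $w$ have Lipschitz constant at most $2d^{5/2}$, so Assumptions 1–7 hold.

Both $u$ and $w$ equal $1$ on $T$, equal $-1$ on $B$, and change sign under $s\mapsto\mathbf 1-s$. Hence

$$\int u(t)p(t|s)\,dt=\int w(t)p(t|s)\,dt=(1-1/d)w(s).$$

It follows that

$$V=u+\gamma w,\qquad\text{where }\gamma\equiv\sum_{h\ge1}\beta^h(1-1/d)^h\to\beta H. \tag{3}$$

Now take a recasting $q$ with exogenous set $J$, and let $I$ be the complement of $J$, so $|I|\le r$. Fix $s$ and $a$, and let $\mathrm E_q$ denote expectation under $q_a(\cdot|s)$. Clearly $\mathrm E_q|Z_I|\le r$. The Gibbs variational inequality and Hoeffding's lemma also give, for every $y>0$,

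$$y\,\mathrm E_q|Z_I|\le\kappa(q)+\log\int e^{y|Z_I|}d\lambda\le\kappa(q)+\log2+y^2r/2.$$

Optimizing over $y$ yields

$$\mathrm E_q|Z_I|\le D\equiv\min\big\{r,\sqrt{2r(\kappa(q)+\log2)}\big\}.$$

The number $c\equiv\mathrm E_q([Z_J/z])$ does not depend on $s$ or $a$. Since $|u-[Z_J/z]|\le|Z_I|/z$, we have $|\mathrm E_qu-c|\le D/z$. Thus, under every policy and from every initial state, the expected utility in each future period is within $D/z$ of $c$. Therefore

$$\|V^q-u-\beta Hc\|\le\beta HD/z. \tag{4}$$

The symmetry of $w$ gives $\|\gamma w-\beta Hc\|_1\ge\gamma\|w\|_1$, and the central limit theorem gives $\|w\|_1\to1$. With (3) and (4), this yields

$$\|V^q-V\|_1\ge\beta H(1-D/z-o(1)).$$

If $D\le\sqrt{2d\log M}$, replacing $z$ with $\sqrt{2d\log M}$ changes only the $o(1)$ term. Otherwise the claim is trivial. □

The upper bounds rest on the following lemma. It says that a small, fixed set of coordinates can decide which of two large sets the state falls in.

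**Lemma 1.** *Let $T,B\subset[0,1]^d$ each have measure at least $e^{-\Lambda}$, where $\Lambda\ge1$. There are an index set $I$ and densities $f_T$ and $f_B$, supported on $T$ and $B$, under which the coordinates outside $I$ have the same law. They can be chosen to satisfy either of the following:*

*(i) $|I|\le\sqrt{2d\Lambda}$;*

*(ii) $|I|\le r$ and $f_T,f_B\le\exp(6d\Lambda/r)$, for any given $r$ with $6\sqrt{d\Lambda}\le r\le d$.*

*Proof.* For an index set $I$ with complement $J$, define

$$g_T(t_J)\equiv\int\mathbb 1_T(t)\,dt_I,\qquad g_B(t_J)\equiv\int\mathbb 1_B(t)\,dt_I,\qquad\Omega_I\equiv\int g_Tg_B\,dt_J\le1.$$

If $\Omega_I>0$, set $f_T\equiv\mathbb 1_T\,g_B/\Omega_I$ and $f_B\equiv\mathbb 1_B\,g_T/\Omega_I$. Both are densities bounded by $1/\Omega_I$, and both give $t_J$ the density $g_Tg_B/\Omega_I$. It remains to choose $I$.

(i) I use Marton's (1986) coupling inequality (see Boucheron et al., 2013, Chapter 8). It states that a vector with density $f$ on $[0,1]^d$ can be coupled with a uniform vector so that the expected number of unequal coordinates is at most $\sqrt{(d/2)\int f\log f\,d\lambda}$.

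Apply this to $X$, uniform on $T$, and to $Y$, uniform on $B$, and join the two couplings along the uniform vector. Then $X$ and $Y$ differ in at most $\sqrt{2d\Lambda}$ coordinates on average. Hence some fixed $I$ with $|I|\le\sqrt{2d\Lambda}$ has $\Pr(X_J=Y_J)>0$, so the laws of $X_J$ and $Y_J$ are not mutually singular. Their densities are proportional to $g_T$ and $g_B$, and so $\Omega_I>0$.

(ii) Let $\mathcal N_\rho f(t)$ be the expectation of $f$ when each coordinate of $t$ is independently kept with probability $\rho\in(0,1)$ and otherwise redrawn. Theorem 1.12 of Mossel et al. (2013), with its lower exponent set to zero, states that on any finite product probability space, every positive $f$ satisfies

$$\exp\mathrm E\log\mathcal N_\rho f\ \ge\ (\mathrm Ef^\sigma)^{1/\sigma},\qquad\text{where }\sigma\equiv\frac{2(1-\rho)}{2-\rho}.$$

By continuity this holds for nonnegative $f$. With Jensen's inequality, it gives

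$$\mathrm E(\mathbb 1_T\,\mathcal N_{\rho^2}\mathbb 1_B)=\mathrm E(\mathcal N_\rho\mathbb 1_T\cdot\mathcal N_\rho\mathbb 1_B)\ge(\lambda(T)\lambda(B))^{1/\sigma} \tag{5}$$

when $T$ and $B$ are finite unions of dyadic cubes. Approximation in measure extends (5) to Borel sets.

Now put each index in $I$ independently with probability $r/(2d)$, and set $\rho^2=1-r/(2d)$. The left side of (5) is then $\mathrm E\,\Omega_I$. Also,

$$2/\sigma=1+1/(1-\rho)\le1+4d/r\le5d/r.$$

Writing $y\equiv d\Lambda/r\ge1$, we obtain $\mathrm E\,\Omega_I\ge e^{-5y}$. Chernoff's bound and $r^2\ge36d\Lambda$ give $\Pr(|I|>r)\le e^{-r/6}\le e^{-6y}$. Some $I$ with $|I|\le r$ therefore has $\Omega_I\ge e^{-5y}-e^{-6y}\ge e^{-6y}$. □

Every mixture of $f_T$ and $f_B$ gives $t_J$ the same law. So a transition density built from such mixtures has at most $|I|$ history-dependent variables, however the weights depend on $s$ and $a$. This remains true after mixing in a uniform component of constant weight.

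For a bounded function $F$ and $0<\tau<1/2$, I call $F_-$ and $F_+$ *$\tau$-quantiles* of $F$ if

$$\lambda(F<F_-)\le\tau\le\lambda(F\le F_-)\qquad\text{and}\qquad\lambda(F>F_+)\le\tau\le\lambda(F\ge F_+).$$

Such numbers exist and satisfy $F_-\le F_+$.

*Proposition 2 Proof.* Let $\tau\equiv e^{-\Lambda}$, so that $M\tau=\epsilon/(4KH^2)\le1/4$. Let $V_\pm$ be $\tau$-quantiles of $V$, and apply the relevant part of Lemma 1 to $T\equiv\{V\ge V_+\}$ and $B\equiv\{V\le V_-\}$.

Under $p_a(\cdot|s)$, each of the events $\{V>V_+\}$ and $\{V<V_-\}$ has probability at most $M\tau$. Since $\|V\|\le KH$, the number $\int V(t)p_a(t|s)dt$ is within $2KHM\tau$ of its projection $c_a(s)$ onto $[V_-,V_+]$.

Because $\int Vf_B\le V_-$ and $\int Vf_T\ge V_+$, some mixture $f_{a,s}$ of $f_T$ and $f_B$ has $\int Vf_{a,s}=c_a(s)$. Define

$$q_a(t|s)\equiv(1-M\tau)f_{a,s}(t)+M\tau.$$

This density is positive, has at most $|I|$ history-dependent variables, and in case (ii) inherits the bound of Lemma 1. Moreover,

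$$\Big|\int V(t)\big(q_a(t|s)-p_a(t|s)\big)dt\Big|\le4KHM\tau=\epsilon/H.$$

Thus $D\equiv\max_a\|Q^q_a-Q_a\|$ satisfies $D\le\beta(\epsilon/H+D)$, which gives $D\le\epsilon$. □

*Proposition 3 Proof.* Choose a polynomially bounded $b$ with $\mathrm E\|\hat V^b-V\|_1\le\epsilon/4$, and set

$$\tau\equiv\min\{1/(4b),\ \epsilon/(16KH^2)\}.$$

Let $\bar u\equiv\max_au_a$, with $\tau$-quantiles $\bar u_\pm$.

With probability at least $1-2b\tau\ge1/2$, every sample point has $\bar u(t^j)\in[\bar u_-,\bar u_+]$. On this event, Rust's equation gives

$$\max_j\hat V^b(t^j)\le\bar u_++\beta\max_j\hat V^b(t^j),\qquad\min_j\hat V^b(t^j)\ge\bar u_-+\beta\min_j\hat V^b(t^j).$$

So all the sampled values lie in $[H\bar u_-,H\bar u_+]$. By Rust's equation again, $(\hat V^b(s)-\bar u(s))/\beta$ lies in this interval for every $s$.

Let $c(s)$ be the projection of $(V(s)-\bar u(s))/\beta$ onto the same interval. On the event above, $|\bar u+\beta c-V|\le|\hat V^b-V|$ everywhere. Since $c$ is not random, it follows that $\|\bar u+\beta c-V\|_1\le\epsilon/2$.

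Choose disjoint sets $T\subset\{\bar u\ge\bar u_+\}$ and $B\subset\{\bar u\le\bar u_-\}$, each of measure $\tau/2$. Reset $c$ to $H\bar u_+$ on $T$ and to $H\bar u_-$ on $B$, and let $U\equiv\bar u+\beta c$. Then $\|U\|\le KH$ and

$$\|U-V\|_1\le\epsilon/2+2KH\tau\le5\epsilon/8.$$

Also, $U\ge H\bar u_+$ on $T$ and $U\le H\bar u_-$ on $B$.

Apply Lemma 1 with $\Lambda=\log(2/\tau)=O(\log d)$, taking $r=\delta d$ in case (ii). For each $s$, some mixture $f_s$ of $f_T$ and $f_B$ has $\int Uf_s=c(s)$. If every action has transition density $f_s$, then $U$ solves the Bellman equation exactly. The positive density $q_a(\cdot|s)\equiv(1-\tau)f_s+\tau$ therefore has $\|V^q-U\|\le2KH^2\tau\le\epsilon/8$. Lemma 1 supplies the bounds on $|I|$ and $q$. □

The next lemma starts from the entropy decomposition in Bray's Lemma 1. Pinsker's inequality would then bound the sum of the *squared* one-step errors. Martingale orthogonality lets me bound their sum.

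**Lemma 2.** *Under the hypotheses of Proposition 4, fix $s$ and $a$. Let $P$ and $P_j$ denote expectation under $p_a(\cdot|s)$ and $p_a^{-J_j}(\cdot|s)$. Define $R\equiv2KH$, $\kappa_j\equiv\sum_{i\in J_j}P\log p^i_a$, and $e_j\equiv|P_jV-PV|$. Then $\kappa_j\ge0$ and*

$$\sum_j(\kappa_j+e_j/R)\le3\log M.$$

*Proof.* Each $P\log p^i_a$ is an expected relative entropy and so is nonnegative. Their sum over all $i$ is $P\log p_a\le\log M$. Hence $\sum_j\kappa_j\le\log M$.

Let $y_j\equiv\prod_{i\in J_j}(p^i_a)^{-1/2}$, so that $P_jf=P(y_j^2f)$. Since $Py_j^2=1$,

$$P(y_j-1)^2=2P(1-y_j)\le-2P\log y_j=\kappa_j.$$

Let $\mathcal F_j^-$ be generated by the coordinates before block $J_j$, and $\mathcal F_j^+$ by these together with the block. Put

$$D_j\equiv P(V|\mathcal F_j^+)-P(V|\mathcal F_j^-).$$

These are increments of one martingale over disjoint intervals. Since $V$ ranges over an interval of length at most $R$, we have $|D_j|\le R$ and $\sum_jPD_j^2\le R^2/4$.

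The variable $y_j$ is $\mathcal F_j^+$-measurable, and $P(y_j^2|\mathcal F_j^-)=1$. Hence $P_jV-PV=P\big((y_j^2-1)D_j\big)$. Writing $y_j^2-1=(y_j-1)^2+2(y_j-1)$ gives

$$e_j\le R\kappa_j+2\sqrt{\kappa_j\,PD_j^2}.$$

By the Cauchy–Schwarz inequality, $\sum_je_j\le R\log M+R\sqrt{\log M}\le2R\log M$. □

*Proposition 4 Proof.* Keep the notation of Lemma 2, in which $P$, $P_j$, $\kappa_j$, and $e_j$ depend on $s$ and $a$. The Bellman equations show that $\Delta_j\equiv|V^{-J_j}-V|$ satisfies

$$\Delta_j(s)\le\beta\max_a\min\{R,\ e_j+P_j\Delta_j\}. \tag{6}$$

These inequalities involve a different transition law for each $j$. A logarithmic transformation puts them all under the original law.

Let $\psi(v)\equiv-\log(1-v/(2R))$ on $[0,R]$. This function is convex, vanishes at zero, and has slope between $1/(2R)$ and $1/R$. Thus $W_j\equiv\psi(\Delta_j)$ satisfies $\Delta_j/(2R)\le W_j\le\beta$. Jensen's inequality gives

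$$\psi(P_j\Delta_j)=-\log P(y_j^2e^{-W_j})\le\kappa_j+PW_j.$$

Apply $\psi$ to (6), and use $\psi(\beta v)\le\beta\psi(v)$ and the slope bound. This yields

$$W_j\le\beta c_j+\beta\mathcal SW_j,\qquad\text{where }c_j(s)\equiv\max_a(\kappa_j+e_j/R),\quad(\mathcal Sf)(s)\equiv\max_aPf.$$

The operator $\mathcal S$ is monotone and sublinear, and it preserves constants. So for every integer $h_0\ge0$,

$$W_j\le\sum_{h=1}^{h_0}\beta^h\mathcal S^{h-1}c_j+\beta^{h_0+1}.$$

Lemma 2 gives $\sum_jc_j\le3A\log M$. Bounding each maximum over actions by a sum then gives $\sum_j\mathcal S^{h-1}c_j\le3A^h\log M$. With $x\equiv(\log M)/n$, we obtain

$$\frac1n\sum_jW_j\le3A\sum_{h=1}^{h_0}\beta^hxA^{h-1}+\beta^{h_0+1}. \tag{7}$$

Set $N_0\equiv0$ and $g_h\equiv\min\{1,xN_h\}$, and let $h_0$ be the largest $h$ with $xN_h\le1$. Summation by parts gives

$$\Phi(x)/H=\sum_{h\ge1}\beta^h(g_h-g_{h-1})\ge\sum_{h=1}^{h_0}\beta^hxA^{h-1}.$$

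Also $\Phi(x)/H\ge\beta^{h_0+1}$, because $g_h=1$ for $h>h_0$. The right side of (7) is therefore at most $4A\Phi(x)/H$. The result follows from $\Delta_j\le4KHW_j$. □

*Proposition 5 Proof.* In outline, the last state variable records a position in a decision tree, and each node of the tree monitors about $\log M$ of the other variables. The decision maker wins a permanent prize if a monitored variable exceeds $1/2$. This almost never happens under $p$, but it happens with probability $1/2$ when the variable is switched off. Variables are assigned to nodes in a pairwise independent way, by the two-point sampling device of Chor and Goldreich (1989). Whatever set is switched off, she is then likely to find one of its members nearby.

*The tree.* Choose a prime $m$ with $d\le m\le2d$, and let $\nu\equiv\lfloor(\log_2M)/4\rfloor$. Since $(\log_2M)/4\ge3$, we have $\nu\ge(\log M)/4$.

A *seed* is a pair $(\xi,\zeta)$ of residues modulo $m$ with $\zeta\ne0$. An *address* is a triple $v=(\xi,\zeta,i)$ with $0\le i<m$, and it is a *root* if $i=0$. Address $v$ monitors the variables in

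$$S_v\equiv\{\xi+\zeta n\bmod m:\ i\nu\le n<\min((i+1)\nu,m)\}\cap\{1,\dots,d-1\}.$$

Its successor under action $a\in\{1,\dots,A\}$ is $(\xi,\zeta,Ai+a)$ if $Ai+a<m$, and is $v$ otherwise. From a root, the addresses reachable in fewer than $h$ moves are those with the same seed and $i<\min\{N_h,m\}$.

Assign each address a closed subinterval of $[0,1/2]$, with the first starting at zero. Give the roots equal lengths totalling $1/4$. Give every other interval, and every gap between consecutive intervals, length $1/(8m^3)$. These fit because there are fewer than $m^3$ addresses. Call $[3/4,1]$ the *prize interval*.

*The program.* Utilities and transitions depend on $s$ only through $s_d$. Utility is $0$ on the address intervals and $K$ on the prize interval. If $s_d$ lies in the interval of address $v$, the next state is drawn as follows:

1. The variables $t_1,\dots,t_{d-1}$ are independent. Those in $S_v$ are uniform on $[0,1/2]$, and the rest are uniform on $[0,1]$.
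2. If $t_i\le1/2$ for all $i\in S_v$, then $t_d$ is uniform on the interval of the successor address. Otherwise $t_d$ is uniform on the prize interval.

If $s_d$ lies in the prize interval, then $t_d$ is uniform on that interval and the other variables are independent uniforms on $[0,1]$.

To make the density positive, let each coordinate independently *tremble* with probability $\eta\equiv1/(128d^2H^2)$, in which case it is drawn uniformly from $[0,1]$. Finally, extend $u$ and $p$ across the gaps by linear interpolation in $s_d$.

We have $0<p\le2^\nu\cdot8m^3\le M^{1/4}(4d)^3\le M$, and $p$ has Lipschitz constant at most $8m^3M$ in $s$. This proves the claim about Assumptions 1–7.

*The values.* Fix $J$ with $k\equiv|J|\ge1$, and let $x\equiv k(\log M)/d$. Then $\Phi(x)\ge\beta/d$. A tremble occurs within $h$ periods with probability at most $d\eta h$, and

$$\sum_{h\ge1}\beta^hd\eta h=d\eta\beta H^2\le\Phi(x)/128. \tag{8}$$

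Let $s_d$ lie in a root interval. Such states have measure $1/4$. Under $p$, the process stays in the address intervals until the first tremble, whatever the policy. So (8) gives $V(s)\le K\Phi(x)/128$.

If $d\in J$, then $t_d$ is uniform in every period. Hence $V^{-J}(s)\ge K\beta H/4\ge K\Phi(x)/4$, and the result follows.

Suppose $d\notin J$. From address intervals and the prize interval, switching off $J$ makes its variables uniform and leaves the rule for $t_d$ unchanged. Let $D$ be the least number of moves from the root to an address $v$ with $S_v\cap J\ne\emptyset$. Absent trembles, a decision maker who heads for that address enters the prize interval in period $D+1$ with probability at least $1/2$, and then stays there. Using (8) for both programs, we get

$$V^{-J}(s)-V(s)\ge\frac K2\sum_{h\ge1}\beta^h\mathbb 1\{D<h\}-\frac{K\Phi(x)}{64}. \tag{9}$$

*Averaging over seeds.* Let $X$ count the integers $0\le n<\min\{\nu N_h,m\}$ for which $\xi+\zeta n\bmod m$ lies in $J$. Then $D<h$ if and only if $X>0$. For a uniformly chosen seed, any two distinct values of $n$ are sent to a uniformly chosen pair of distinct residues. Hence

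$$\mu\equiv\mathrm EX=\min\{k,\ k\nu N_h/m\}\ge\min\{1,\ xN_h/8\},\qquad\mathrm EX^2\le\mu+\mu^2.$$

The Cauchy–Schwarz inequality now gives

$$\Pr(D<h)\ge\frac\mu{1+\mu}\ge\frac{\min\{1,xN_h\}}{16}.$$

Integrating (9) over the root states yields

$$\|V^{-J}-V\|_1\ge\frac K4\Big(\frac{\Phi(x)}{32}-\frac{\Phi(x)}{64}\Big)=\frac{K\Phi(x)}{256}.\qquad\square$$

*Corollary 1 Proof.* (i) Since $\Phi(x)\to0$ as $x\to0$, there is a constant $C$ with $16A\Phi(1/C)\le\epsilon$. Apply Proposition 4 to $n=\lceil C\log M\rceil$ blocks of size $\lfloor d/n\rfloor$, and integrate over $s$. Some block can be switched off with error at most $\epsilon$. Conversely, $\Phi(x)=\beta H$ for $x\ge1$. So in the program of Proposition 5, every $J$ with $|J|\ge d/\log M$ causes an error of at least $\beta H/256>\epsilon$.

(ii) If $n$ indices each cause an error of at least $\epsilon$, then Proposition 4, applied to these singletons, gives $\epsilon\le16AK\Phi((\log M)/n)$. By (2), $n=O(G(K/\epsilon)\log M)$.

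Conversely, (2) provides a constant $c>0$ such that, when $K/\epsilon$ is large, $n\equiv\min\{d,\lfloor cG(K/\epsilon)\log M\rfloor\}$ satisfies $n\ge2$ and $K\Phi((\log M)/n)\ge256\epsilon$. Take the $n$-dimensional program of Proposition 5, and append $d-n$ independent uniform variables that affect nothing. Each of the first $n$ variables causes an error of at least $\epsilon$. □
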